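# Endogenous In-Context Learning at Every Depth: Sharp Bias Bounds without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders bias the in-context predictions of transformers (TFs). Wang et al. (2026) bound this bias for one linear attention head with Gaussian features. Their bound has unspecified constants, and its confounding term vanishes when the confounding strengths sum to zero. We prove that pre-trained TFs inherit an explicit fraction $\kappa$ of the least-squares bias in every eigendirection of the features, so that no cancellation occurs. In their model, $\kappa=\frac{n}{n+2}\cdot\frac{D}{D+2}\ge\frac19$, where $n$ is the context length and $D$ is an effective dimension. This constant is sharp. For stacks of their reduced layer with two heads, $\kappa=\frac n{n+2}$ holds at every depth, even with softmax attention in all layers but the last. These bounds follow from a strong monotonicity theorem, which also covers nonlinear tasks, nonlinear confounding, non-Gaussian features and approximate minimizers. For general architectures with a trained embedding of the examples, we show under a moment condition that the inherited fraction is at least nearly one when the excess loss is small. We also compute the pre-trained single-head weights to first order, and identify a regime in which residual prompting doubles the bias.

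## 1 Introduction

A pre-trained TF can solve a new regression task from a few labelled examples in its prompt (Garg et al., 2022). When the noise is independent of the features, this in-context learning (ICL) is well understood for one linear attention layer: the optimal layer performs one step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2024).

Wang et al. (2026) introduced Endogenous ICL (EICL), in which the noise $\epsilon$ and the features $x$ have a nonzero covariance $r=\mathbb E[x\epsilon]$. Their Theorem 1 describes the pre-trained weights indirectly, through a difference of gradients. Their Theorem 2 bounds the bias in coordinate $j$ from below, with leading term proportional to $r_j(\sum_l r_l)(\sum_v w_\star[v])$, where $w_\star$ is the task vector. They infer that the bias can cancel when $\sum_l r_l=0$. Deep and nonlinear models are studied there by experiment only. This leaves two questions.

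1. *How much of the least-squares bias must a pre-trained TF inherit? Can depth, nonlinearity or cancellation avoid it?*
2. *Are unconfounded examples necessary, or sufficient, for correcting a frozen TF by prompting?*

Our contributions are as follows.

- **A bias bound at every depth.** The bias of a pre-trained TF is a strongly monotone function of $r$. For Gaussian data it is at least a fraction $\kappa$ of the least-squares bias in every eigendirection (Theorem 2). The two main constants are sharp (Proposition 1). For general architectures that learn well, the guaranteed fraction is close to one (Theorem 3).
- **The pre-trained weights.** For one layer we give two-sided bounds at every $r$, and closed forms to first order in $r$ (Theorem 1).
- **Consequences for debiasing.** The bias persists on unconfounded prompts, and residual prompting can double it (Proposition 2). For centred tasks, calibration removes it without unconfounded examples (Proposition 3).

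## 2 Preliminaries and Problem Setting

Superscripts index labelled examples, and $(x,y)$ denotes the query and its label. Let $\Sigma=\mathbb E[xx^\top]\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A subscript $j$ on a vector denotes its coordinate in an orthonormal eigenbasis of $\Sigma$. We write $\langle a,a'\rangle_\Sigma=a^\top\Sigma a'$, with norm $\|\cdot\|_\Sigma$.

### 2.1 In-context learning

**Data generation.** Labels are $y=F(x)+\epsilon$. The task $F$ is a random function, independent of the i.i.d. pairs $(x^{(1)},\epsilon^{(1)}),\dots,(x^{(n)},\epsilon^{(n)}),(x,\epsilon)$. All of $x,\epsilon,F(x)$ have finite second moments. A predictor $f(C,x)$ receives the context $C=(x^{(i)},y^{(i)})_{i\le n}$ and the query $x$.

**Transformers.** Tokens lie in $\mathbb R^{d+p}$, with $p\ge1$. The query enters as $(x,0)$. Example $i$ enters as $z^{(i)}=(x^{(i)},W(x^{(i)},y^{(i)}))$, where $W\in\mathbb R^{p\times(d+1)}$. Each of $L$ layers has $H$ heads with their own weights, and updates every token by
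$$z\mapsto z+\sum_{k=1}^H S_k\sum_{i=1}^n\alpha_i\big(z^{(1)\top}T_kz,\dots,z^{(n)\top}T_kz\big)\,z^{(i)}.$$
Linear attention has $\alpha_i(t)=t_i/n$. We also allow softmax or any other fixed measurable $\alpha$. A token-wise residual MLP may follow a layer. The prediction is coordinate $d+1$ of the final query token. We consider three classes.

- The **full** class trains $W$ and all layer weights.
- The **feature-preserving** class also trains $W$, but no layer writes to the first $d$ coordinates. The last layer is linear attention, with no MLP after it.
- The **reduced** class has $p=1$, $z^{(i)}=(x^{(i)},y^{(i)})$ and no MLP. Only the last row $s_k^\top$ of $S_k$ and the first $d$ columns $\bar T_k$ of $T_k$ are nonzero. These are the parameters retained by Wang et al. (2026). The last layer is linear attention.

With one linear attention layer, all three classes consist of the predictors
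$$f=w^\top x,\qquad w=\sum_{k=1}^H\bar T_k^\top Zs_k,\qquad Z=\frac1n\sum_{i=1}^n\binom{x^{(i)}}{y^{(i)}}\binom{x^{(i)}}{y^{(i)}}^{\!\top}.\tag{1}$$
We call $w$ the *meta-weight*. The case $H=1$ is the model of Wang et al. (2026).

### 2.2 Endogenous ICL

Define
$$r=\mathbb E[x\epsilon],\qquad b=\Sigma^{-1}r,\qquad \xi=\epsilon-b^\top x.$$
Then $b$ is the bias of population least squares, $b_j=r_j/\lambda_j$, and $\mathbb E[x\xi]=0$. To vary the confounding strength, we vary $b$ and hold the law of $(F,x,\xi)$ fixed. Every EICL problem belongs to such a family, since $\xi$ may depend on $x$ nonlinearly.

The pre-training loss is $\mathcal L_b(f)=\mathbb E(f-y)^2$. A *$\delta$-minimizer* has loss within $\delta$ of the infimum over its class. A *minimizer* has $\delta=0$.

**Definition 1 (Estimation bias).** $B(f)=\Sigma^{-1}\mathbb E[x\,(f-F(x))]$.

Unless stated otherwise, this expectation uses the law on which $f$ was pre-trained. Projecting onto linear functions of $x$ gives $\mathbb E(f-F(x))^2\ge\|B(f)\|_\Sigma^2$.

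**Definition 2 (Gaussian model).** $F(x)=w_\star^\top x$ with $w_\star\sim\mathcal N(0,I)$, and $(x,\epsilon)$ is centred and jointly Gaussian. Then $\xi\sim\mathcal N(0,\tau^2)$ is independent of $x$. We set $m=\operatorname{tr}\Sigma+\tau^2$ and $D=m/\lambda_1\ge1$.

Wang et al. (2026) take $x$ to be Gaussian and equal to a multiple of $\epsilon$ plus independent noise. By Cramér's decomposition theorem, $(x,\epsilon)$ is then jointly Gaussian whenever $r\neq0$. In this model, $B=\mathbb E[w-w_\star]$ for the predictors (1). Up to sign, this is the mean of the divergence bounded in their Theorem 2.

### 2.3 Why earlier theory does not determine the bias

The Gaussian model is ordinary in-context regression with task prior $\mathcal N(b,I)$. Risk bounds for this prior (Zhang, Wu & Bartlett, 2024) control the bias only additively, through the projection inequality
$$\|B(f)-b\|_\Sigma^2\le\mathcal L_b(f)-\tau^2.\tag{2}$$
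This permits zero bias whenever the excess loss exceeds $\|b\|_\Sigma^2$, as happens with short prompts or weak confounding. A bound proportional to $r$ faces two obstacles.

- **(Challenge 1)** The classes are not convex, and their minimizers are unknown even for one head.
- **(Challenge 2)** The classes are not closed under adding $b^\top x$ to the output, so the normal equations of least squares are unavailable.

## 3 How Much Bias Do Hidden Confounders Cause?

**Theory sketch.** Section 3.1 constructs unbiased reference weights, and Section 3.2 compares the pre-trained weights with them. Section 3.3 treats every depth without computing a minimizer. It uses two facts: a TF can absorb a linear shift of the context labels into its weights, and its last layer can always approximate a constant meta-weight. The quality of that approximation gives the constants
$$\kappa_D=\frac n{n+2}\cdot\frac D{D+2},\qquad \kappa_\nu=\frac{n\nu}{n\nu+2},\quad\text{where }\nu=\min(d,H-p).$$
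All proofs are in the appendix.

### 3.1 Unbiased attention weights

The reference weights of Wang et al. (2026) depend on the task vector $w_\star$. Ours do not, so they are a feasible point of the pre-training problem. Put
$$\Gamma=n\big((n+1)\Sigma+mI\big)^{-1},\qquad \gamma_j=\frac{n\lambda_j}{(n+1)\lambda_j+m}.$$

**Lemma 1 (Task-independent unbiased weights).** *In the Gaussian model, let $w^u$ be the meta-weight of the single head $s^u=(-b,1)$, $(\bar T^u)^\top=(\Gamma,0)$. Its bias is zero, and every meta-weight $w$ of the form (1) satisfies*
$$\mathcal L_b(w)=\tau^2+\mathbb E\|w^u-w_\star\|_\Sigma^2+\mathbb E\|w-w^u-b\|_\Sigma^2.\tag{3}$$

The vector $w^u+b$ is the optimal estimator that Zhang, Wu & Bartlett (2024) found for attention followed by a linear MLP. Identity (3) is a convenient form of that optimality.

### 3.2 Effect of endogeneity on pre-training

Let $\|\gamma\|^2=\sum_l\gamma_l^2$, and define
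$$a_j=\binom{\gamma_j}{m},\qquad N_j=a_ja_j^\top+\frac1n\begin{pmatrix}\|\gamma\|^2+\gamma_j^2&2\gamma_j\lambda_j\\2\gamma_j\lambda_j&2m^2+2(n+2)\operatorname{tr}\Sigma^2\end{pmatrix},\qquad \beta_j=a_j^\top N_j^{-1}a_j.$$
The second matrix is positive definite, because its diagonal entries have product at least $12\gamma_j^2\lambda_j^2$.

**Theorem 1 (Pre-trained weights).** *Consider the Gaussian model and the class (1), with $p=1$. Let $\hat w$ be any minimizer and $B$ its bias.*

*(i) Let $\kappa=\kappa_D$ if $H=1$, and $\kappa=\max(\kappa_D,\kappa_\nu)$ otherwise. For every $n,d,\Sigma,\tau,r$,*
$$\mathbb E\|\hat w-w^u-b\|_\Sigma^2\le(1-\kappa)\|b\|_\Sigma^2,\qquad \|B-b\|_\Sigma\le(1-\kappa)\|b\|_\Sigma.$$

*(ii) Let $H=1$ and $d\ge2$. Minimizers exist. As $r\to0$ with $n,\Sigma,\tau$ fixed, each satisfies, after a rescaling $(s,\bar T)\mapsto(cs,\bar T/c)$,*
$$s=s^u+(\mu,0),\qquad \bar T^\top=\big(\Gamma+O(\|r\|^2),\ v\big),\qquad \binom{\mu_j}{v_j}=\frac{r_j}{\lambda_j}N_j^{-1}a_j+O(\|r\|^3).$$
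*Its bias is $B_j=\beta_jr_j/\lambda_j+O(\|r\|^3)$.*

Part (i) also controls individual prompts. By Markov's inequality, with probability at least $1-\eta$,
$$\|\hat w-w^u-b\|_\Sigma\le\sqrt{(2/n+2/D)/\eta}\;\|b\|_\Sigma.$$
Thus $\hat w-w^u$ is close to $b$ in relative error once $n$ and $D$ are both large, whatever their ratio.

### 3.3 Effect of endogeneity on prediction

Let $O_j$ be the reflection that negates coordinate $j$. Call direction $j$ *symmetric* if $(O_jx,\xi)$ has the law of $(x,\xi)$ and $F\circ O_j$ has the law of $F$. In the Gaussian model every direction is symmetric. This remains true if $F$ is replaced by a random neural network with independent isotropic Gaussian input weights.

**Theorem 2 (Estimation bias at every depth).** *Consider a feature-preserving or reduced class. Choose $\kappa$ from any case that applies.*

- *(a) $H\ge p+1$, with arbitrary depth, $F$ and $\xi$. If $\mathbb E(a^\top x)^4\le K\|a\|_\Sigma^4$ for all $a$, take $\kappa=n/(n+K-1)$. If $x\sim\mathcal N(0,\Sigma)$, take $\kappa=\kappa_\nu$.*
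- *(b) The Gaussian model with $L=1$. Take $\kappa=\kappa_D$.*
- *(c) The Gaussian model with linear attention, no MLP, and any $L,H,p$. Take $\kappa=81^{-3^{L-1}}$.*

*Let $f,f'$ be $\delta$-minimizers of $\mathcal L_b,\mathcal L_{b'}$, with $\delta\le\kappa\|b-b'\|_\Sigma^2$. Then*
$$\langle B(f)-B(f'),\,b-b'\rangle_\Sigma\ \ge\ \kappa\|b-b'\|_\Sigma^2-2\sqrt{\kappa\delta}\,\|b-b'\|_\Sigma.\tag{4}$$
*If direction $j$ is symmetric and $\delta\le4\kappa r_j^2/\lambda_j$, then every $\delta$-minimizer $f$ of $\mathcal L_b$ satisfies*
$$\operatorname{sign}(r_j)\,B_j(f)\ \ge\ \kappa\,\frac{|r_j|}{\lambda_j}-\sqrt{\frac{\kappa\delta}{\lambda_j}}.\tag{5}$$

**Remark 1 (No cancellation).** In the Gaussian model, (5) gives $\|B\|_\Sigma\ge\kappa\|b\|_\Sigma$ for every minimizer. The bias is therefore nonzero for every $r\ne0$, including when the entries of $r$ sum to zero. The cancellation suggested in Remark 2 of Wang et al. (2026) does not occur. Without any symmetry, (4) still shows that the biases of confounded and unconfounded minimizers differ by at least $\kappa\|b\|_\Sigma$.

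For example, take the Gaussian model, $n=20$ and the reduced class with two heads. At every depth, a minimizer inherits at least $10/11$ of the least-squares bias in each eigendirection.

**Proposition 1 (Sharpness).** *Consider the Gaussian model and the class (1), with any fixed $n$.*

*(i) For $H=1$ and every integer $D_0\ge1$, there is a sequence of instances with $D\to D_0$ whose minimizers satisfy $B_d/(\kappa_Db_d)\to1$.*

*(ii) For $H=d+1$, the minimizer has $B=\frac{\omega}{1+\omega}\,b$, where*
$$\omega=\frac{nd}2+\frac{n\tau^4}{2m^2+2(n+1)\operatorname{tr}\Sigma^2}.$$
*This fraction tends to $\kappa_\nu$ as $\tau\to0$.*

The constant in case (c) is dimension-free but small. The next theorem gives a much better one when the model learns well. It places no condition on the last layer, and the features may be overwritten. A *label shear* is the map $y^{(i)}\mapsto y^{(i)}+c^\top x^{(i)}$ on contexts. Any architecture that reads its labelled examples through their own trained linear embedding is closed under label shears.

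**Theorem 3 (General architectures).** *In the Gaussian model, consider any class closed under label shears. Let $0<R\le Q$. Suppose that for each $c$ on the segment $[b,b']$, the loss $\mathcal L_c$ has a minimizing sequence whose errors $e=f-(w_\star+c)^\top x$ satisfy $\lim\mathbb Ee^2\le R$ and $\limsup\mathbb Ee^4\le Q^2$. Put $\theta=4R(1+\log(Q/R))$.*

*Let $f,f'$ be minimizers of $\mathcal L_b,\mathcal L_{b'}$, or $L^2$ limits of minimizing sequences. Then*
$$\langle B(f)-B(f'),\,b-b'\rangle_\Sigma\ge\|b-b'\|_\Sigma^2-\theta\|b-b'\|^2.$$
*Suppose also that the class is closed under orthogonal maps of the features, that $b'=O_jb$, and that $b_j\ne0$. Then*
$$B_j(f)/b_j\ge1-\theta/\lambda_j.\tag{6}$$
*In particular, for the full class with linear attention, no MLP and any $L,H,p$,*
$$\frac{B_j(f)}{b_j}\ge1-\frac{4\cdot3^{L+1}R_n}{\lambda_j},\qquad R_n=\frac{(d+1)(\operatorname{tr}\Sigma+\|b\|_\Sigma^2)+d\tau^2}{n}.\tag{7}$$

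**Remark 2.** For softmax networks with MLPs and outputs clipped to $[-M,M]$, the fourth-moment condition for (6) holds with $Q=\big(M+3(\operatorname{tr}\Sigma+\|b\|_\Sigma^2)^{1/2}\big)^2$. Unlike (2), the bounds (6) and (7) stay informative as $r\to0$. The order $1/n$ in (7) is attained at $L=1$, since inverting $N_j$ gives $1-\beta_j=(d+1)/n+O(n^{-2})$.

## 4 Debiasing: Prompting with and without Unconfounded Data

The DDbias method of Wang et al. (2026) prompts a frozen TF with unconfounded examples, prompts it again with the residuals, and adds the two predictions. Its guarantee assumes that the pre-trained TF is a consistent estimator. The next result shows what can happen when $n$ is small relative to $d$, where that assumption fails. At test time, $Z$ is the average over the test prompt.

**Proposition 2 (Bias stored in the weights).** *Take a minimizer from Theorem 1(ii). On prompts of any length with confounding strength $r'$, its bias is*
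$$B_j=\frac{\gamma_jr_j'+(\beta_j-\gamma_j)r_j}{\lambda_j}+O\big((\|r\|+\|r'\|)^3\big).\tag{8}$$
*Now let $\Sigma=I$ and $r'=0$, and let the number of unconfounded examples tend to infinity. One prompt has bias $\beta_{\rm one}r+O(\|r\|^3)$, and DDbias has bias $\beta_{\rm DD}r+O(\|r\|^2)$. As $d\to\infty$ with $n,\tau$ fixed,*
$$\beta_{\rm one}\to\frac n{n+2},\qquad \beta_{\rm DD}\to\frac{2n}{n+2}.$$

When tasks have mean zero, the bias can instead be estimated from confounded prompts alone. The idea of subtracting an average prediction comes from contextual and batch calibration (Zhao et al., 2021; Zhou et al., 2024).

**Proposition 3 (Calibration across tasks).** *In the Gaussian model, let $f$ have finite loss. Let $C_1,\dots,C_M$ be independent contexts from fresh tasks with the same confounding. Then*
$$f^{\rm cal}(C,x)=f(C,x)-\frac1M\sum_{l=1}^Mf(C_l,x)$$
*has zero bias, and $\mathbb E(f^{\rm cal}-w_\star^\top x)^2\le\mathcal L_b(f)-\tau^2+\mathbb Ef^2/M$.*

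For the minimizers in Theorem 2, this error is at most $R_n+\mathbb Ef^2/M$. Without the correction it is at least $\kappa^2\|b\|_\Sigma^2$.

## 5 Related Work

**Mechanisms of ICL.** Ahn et al. (2023) and Mahankali et al. (2024) identify the optimal one-layer model under a centred task prior. For a nonzero prior mean, Zhang, Wu & Bartlett (2024) prove a risk gap between linear attention with and without a linear MLP. Xie et al. (2025) show that $d+1$ heads exhaust the one-layer class, a fact we use in Proposition 1(ii). These works study risk and expressivity rather than lower bounds on the bias.

**Confounding in ICL.** Wang et al. (2026) is the closest work, and we adopt its problem and its comparison with unbiased weights. Liang et al. (2025) show that TFs can emulate two-stage least squares when instruments are available. Vlontzos et al. (2026) analyse spurious signals by modelling the in-context learner as population ridge regression. Our bounds concern the minimizers of the TF pre-training loss itself.

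**Comparative statics.** The proof of (4) adapts the revealed-preference argument behind the Le Chatelier principle (Samuelson, 1947; Milgrom & Roberts, 1996). There, an optimizer responds at least as strongly when all its variables may adjust as when only some may. Here the adjustable variables are the key–query matrices of the last layer.

## 6 Conclusion

Pre-trained TFs inherit an explicit fraction of the least-squares bias, and in the classes studied neither depth nor cancellation removes it. Three limits remain.

- We do not claim that the constant in Theorem 2(c) is sharp.
- Our upper bounds proportional to $r$ are for one layer.
- Deep TFs with unrestricted weights and a *fixed* embedding need not be closed under label shears. For them we have only (2), which gives $\|B-b\|_\Sigma^2\le R_n$ for minimizers with linear attention.

# Appendix

We identify predictors that agree almost surely. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5) in the following form: a polynomial $P$ of degree at most $k$ in jointly Gaussian variables satisfies
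$$\mathbb EP^4\le9^k(\mathbb EP^2)^2.\tag{9}$$

## A Two Properties of the Architecture

**Lemma 2 (Closure).** *Each of the three classes is closed under label shears, and under orthogonal maps applied to all features, including the query.*

*Proof.* An orthogonal map $O$ is absorbed by conjugating every layer with $\operatorname{diag}(O,I_p)$ and replacing $W$ by $W\operatorname{diag}(O,1)$. This preserves the required zero patterns.

A label shear multiplies each labelled pair by $G=\begin{pmatrix}I&0\\c^\top&1\end{pmatrix}$. If $W$ is trained, replace it by $WG$.

For the reduced class, run the weights $(s_k,T_k)$ on the sheared context, and the weights $(G^\top s_k,G^\top T_k)$ on the original context. We claim that at every layer the labelled tokens of the first run are $G$ times those of the second, and that the query tokens agree. This holds initially. Suppose it holds before some layer. The vector $T_kz$ depends only on the features of $z$, which agree in the two runs. Hence the scores $(Gz^{(i)})^\top T_kz$ and the values $s_k^\top Gz^{(i)}$ agree. Both runs therefore add the same multiple of $e_{d+1}$ to each token. Since $Ge_{d+1}=e_{d+1}$, the claim persists. ∎

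**Lemma 3 (An approximate constant).** *Fix $b$ and one of the cases of Theorem 2. For every $f$ in the class there is a square-integrable function $\pi$ of the context such that*
$$\mathbb E\pi>0,\qquad(\mathbb E\pi)^2\ge\kappa\,\mathbb E\pi^2,\qquad f+\pi\,c^\top x\ \text{ is in the class for every }c\in\mathbb R^d.$$

*Proof.* Let $z^{(i)}$ and $z$ be the labelled and query tokens entering the last layer. Their first $d$ coordinates are still the features. The matrix $\hat Z=\frac1n\sum_iz^{(i)}z^{(i)\top}$ depends only on the context. The last layer adds $\sum_ks_k^\top\hat ZT_kz$ to the prediction, where $s_k^\top$ is row $d+1$ of $S_k$.

Suppose $s=\sum_kt_ks_k$. Adding $t_k\,s\,(c^\top,0)$ to each $T_k$ is allowed in both classes, and it adds $(s^\top\hat Zs)\,c^\top x$ to the prediction. So the third property holds for any sum of terms $s^\top\hat Zs$ with $s$ in the span of the $s_k$.

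*Case (a).* Enlarge this span to a subspace $U$ of dimension $\min(H,d+p)$. Express the $s_k$ in a basis of $U$ and collect the $T_k$ accordingly. This represents the same $f$ by heads whose vectors span $U$.

The intersection $U\cap(\mathbb R^d\times\{0\})$ has dimension at least $\nu\ge1$. Choose $\Sigma$-orthonormal vectors $u_1,\dots,u_\nu$ in it. Then $\pi=\frac1n\sum_i(u_1^\top x^{(i)})^2$ has mean $1$ and second moment at most $1+(K-1)/n$. For Gaussian $x$, take instead $\pi=\frac1n\sum_{i,l}(u_l^\top x^{(i)})^2$. This has law $\chi^2_{n\nu}/n$, so $(\mathbb E\pi)^2/\mathbb E\pi^2=\kappa_\nu$.

*Cases (b) and (c).* Take $\pi=\frac1n\sum_i(s_1^\top z^{(i)})^2$. If $\mathbb E\pi=0$, the first head contributes nothing, and we replace its weights by $s_1=e_1$, $T_1=0$. So we may assume $\mathbb E\pi>0$.

In case (b), $s_1^\top z^{(i)}=(\mu+\eta w_\star)^\top x^{(i)}+\eta\xi^{(i)}$ for some fixed $\mu,\eta$. Thus $\pi=V\chi_n^2/n$, where $V=\|\mu+\eta w_\star\|_\Sigma^2+\eta^2\tau^2$ is independent of the chi-square variable. With $t=\|\mu\|_\Sigma^2$, we have $\mathbb EV=t+\eta^2m$ and
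$$\operatorname{Var}V=2\eta^4\operatorname{tr}\Sigma^2+4\eta^2\mu^\top\Sigma^2\mu\le\frac2D\,\eta^2m\,(\eta^2m+2t)\le\frac2D(\mathbb EV)^2.$$
Hence $\mathbb E\pi^2\le(1+2/n)(1+2/D)(\mathbb E\pi)^2$.

In case (c), the initial tokens have degree at most $2$ in the underlying Gaussian variables, and each layer at most triples the degree. By Jensen's inequality, exchangeability of the examples and (9),
$$\mathbb E\pi^2\le\mathbb E(s_1^\top z^{(1)})^4\le9^{2\cdot3^{L-1}}(\mathbb E\pi)^2.\qquad∎$$

## B Proofs for One Layer

The class (1) is invariant under invertible linear changes of the features. In this section we therefore whiten in the eigenbasis. Then $x\sim\mathcal N(0,I)$ and $w_\star\sim\mathcal N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_j)$. The $\Sigma$-norm becomes Euclidean, and $\Gamma$ becomes $A_0=\operatorname{diag}(\gamma_j)$. The coordinates $b_j,\mu_j,v_j,B_j$ are all multiplied by $\sqrt{\lambda_j}$, so their ratios are unchanged.

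Put $\tilde y=y-b^\top x=w_\star^\top x+\xi$, and
$$\hat\Sigma=\frac1n\sum_ix^{(i)}x^{(i)\top},\qquad h=\frac1n\sum_ix^{(i)}\tilde y^{(i)},\qquad q=\frac1n\sum_i(\tilde y^{(i)})^2.$$
Linear functions of $Z$ are exactly the linear functions of $(\hat\Sigma,h,q)$. Conditioning on $w_\star$ and applying the Gaussian fourth-moment formula gives
$$\begin{gathered}\Omega:=\mathbb E[hh^\top]=(1+\tfrac1n)\Lambda+\tfrac mnI,\qquad\mathbb E[w_\star h^\top]=\Lambda,\qquad\operatorname{Cov}(\hat\Sigma\mu)=\tfrac1n(\|\mu\|^2I+\mu\mu^\top),\\ \mathbb Eq=m,\qquad\mathbb Eq^2=(1+\tfrac2n)(m^2+2\operatorname{tr}\Lambda^2),\qquad\mathbb E[q\hat\Sigma]=mI+\tfrac2n\Lambda.\end{gathered}\tag{10}$$
Negating $w_\star$ and all $\xi^{(i)}$ preserves the law, negates $h$, and fixes $(\hat\Sigma,q)$. Hence $w_\star$ and $h$ are orthogonal to all square-integrable functions of $(\hat\Sigma,q)$. We call this fact *parity*.

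### B.1 Proof of Lemma 1

We have $w^u=A_0h$, which has mean zero, and $\mathcal L_b(w)=\tau^2+\mathbb E\|w-w_\star-b\|^2$. The vector $w-w^u-b$ is affine in $(\hat\Sigma,h,q)$. The vector $w^u-w_\star$ is orthogonal to $h$ because $A_0\Omega=\Lambda$. It is orthogonal to $1,\hat\Sigma,q$ by parity. Pythagoras' theorem gives (3). ∎

### B.2 Proof of Theorem 1

**(i)** Multiplying the function $\pi$ of Lemma 3 by $\mathbb E\pi/\mathbb E\pi^2$, we may assume $\mathbb E(1-\pi)^2\le1-\kappa$.

Apply that lemma to $w^u$. Then $w^u+\pi b$ is in the class. By (3) and optimality, $e=\hat w-w^u-b$ satisfies $\mathbb E\|e\|^2\le(1-\kappa)\|b\|^2$.

Now apply the lemma to $\hat w$, obtaining $\hat\pi$ with the same normalization. By (3), the function $c\mapsto\mathbb E\|e+\hat\pi c\|^2$ is minimal at $0$, so $\mathbb E[\hat\pi e]=0$. Therefore $B-b=\mathbb Ee=\mathbb E[(1-\hat\pi)e]$. The Cauchy–Schwarz inequality gives $\|B-b\|\le(1-\kappa)\|b\|$.

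**(ii)** *Existence.* For nonzero $s,t\in\mathbb R^{d+1}$, the variable $t^\top Zs$ is not almost surely zero. Otherwise its conditionally i.i.d. summands would vanish almost surely, which is impossible because $(x,y)$ has a density. By compactness, $\|\bar T^\top Zs\|_{L^2}\ge c\|s\|\|\bar T\|$ for some $c>0$. The loss is therefore coercive on $\{\|s\|=1\}$ and attains its minimum.

*Localization.* Let $\rho=\|b\|$. Relative to the pair $(x,\tilde y)$, write a minimizer's weights as $s=(\mu,\eta)$ and $\bar T^\top=(P,v)$. Then
$$\hat w=Ah+\phi,\qquad A=\eta P+v\mu^\top,\qquad\phi=P\hat\Sigma\mu+\eta vq.$$
By (3) and parity, these weights minimize
$$\mathbb E\|(A-A_0)h\|^2+\mathbb E\|\phi-b\|^2.\tag{11}$$
The unbiased weights give the value $\rho^2$. Hence $A=A_0+O(\rho)$ and $\|\phi\|_{L^2}\le2\rho$.

For small $\rho$, the matrix $A$ has a uniformly bounded inverse. Since $d\ge2$, this forces $\eta\ne0$, and we rescale to $\eta=1$. Now $(A,\mu,v)$ are free parameters, and
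$$\phi=A\hat\Sigma\mu+v\,(q-\mu^\top\hat\Sigma\mu).$$
Take a unit vector $u\perp v$. By (10),
$$4\rho^2\ge\operatorname{Var}(u^\top\phi)\ge\|A^\top u\|^2\|\mu\|^2/n,$$
so $\mu=O(\rho)$. Then $v(q-\mu^\top\hat\Sigma\mu)=O(\rho)$ in $L^2$, which gives $v=O(\rho)$.

*Linearization.* Stationarity of (11) in $A$ gives
$$(A-A_0)\Omega=-\mathbb E[(\phi-b)(\hat\Sigma\mu)^\top]=O(\rho^2).$$
Let $\phi_0=A_0\hat\Sigma\mu+vq$. In $L^2$, the functions $\phi$ and $\phi_0$ differ by $O(\rho^3)$, and their Jacobians in $(\mu,v)$ differ by $O(\rho^2)$. Also $\phi-b=O(\rho)$. Stationarity in $(\mu,v)$ therefore shows that the gradient of $\mathbb E\|\phi_0-b\|^2$ is $O(\rho^3)$. By (10),
$$\mathbb E\|\phi_0-b\|^2=\sum_j\left[\binom{\mu_j}{v_j}^{\!\top}N_j\binom{\mu_j}{v_j}-2b_j\,a_j^\top\binom{\mu_j}{v_j}+b_j^2\right].$$
Thus $(\mu_j,v_j)^\top=b_jN_j^{-1}a_j+O(\rho^3)$, and
$$B_j=\gamma_j\mu_j+mv_j+O(\rho^3)=\beta_jb_j+O(\rho^3).$$
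Relative to $(x,y)$, the weights are $s=(\mu-b,1)$ and $\bar T^\top=(A-v\mu^\top-vb^\top,\ v)$. These have the stated form. ∎

### B.3 Proof of Proposition 1

**(i)** Take $d=D_0+1$, $\Sigma=\operatorname{diag}(1,\dots,1,t)$ and $\tau^2=t$. As $t\to0$, we have $D\to D_0$ and $a_d\to(0,D_0)^\top$. The matrix $N_d$ tends to a positive diagonal matrix with second entry $(1+2/n)(D_0^2+2D_0)$. Hence $\beta_d\to\frac n{n+2}\cdot\frac{D_0}{D_0+2}$. For each $t$, choose $r$ along direction $d$ and small enough that the relative error in Theorem 1(ii) is at most $t$.

**(ii)** With $d+1$ heads, the $s_k$ can form a basis, so the class contains every linear function of $Z$. By (3), the minimizer is $w^u+\pi_*b$. Here $\pi_*$ is the $L^2$ projection of $1$ onto the scalar linear functions of $Z$. Over such functions,
$$\mathbb E\pi_*=\sup_\pi\frac{(\mathbb E\pi)^2}{\mathbb E\pi^2}=\frac\omega{1+\omega},\qquad\text{where }\omega=\sup_\pi\frac{(\mathbb E\pi)^2}{\operatorname{Var}\pi}.$$
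By parity we may discard $h$. Write $\pi=\operatorname{tr}(E\hat\Sigma)+t\tilde q$, with $E$ symmetric and $\tilde q=q-\operatorname{tr}(\Lambda\hat\Sigma)$.

Given the features, $\tilde q$ has mean $\tau^2$, so it is uncorrelated with $\hat\Sigma$. By (10), its variance is $\frac2n(m^2+(n+1)\operatorname{tr}\Lambda^2)$. The term $\operatorname{tr}(E\hat\Sigma)$ has mean $\operatorname{tr}E$ and variance $\frac2n\operatorname{tr}E^2$, so its largest ratio of squared mean to variance is $nd/2$. By Cauchy–Schwarz, the optimal ratios of uncorrelated terms add. This gives the stated $\omega$. ∎

## C Proofs for Every Depth

### C.1 Reduction to one data law

Consider a class closed under label shears. For $f$ in the class, let $g$ be $f$ composed with the shear by $b$. The map $f\mapsto g$ is a bijection of the class.

Evaluate $g$ and $B(g)$ under the law with $b=0$. Then $B(g)$ equals the bias of $f$ under the law with parameter $b$. Since $\mathbb E[x\xi]=0$,
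$$\mathcal L_b(f)=J_b(g)+\|b\|_\Sigma^2,\qquad J_b(g):=\mathcal L_0(g)-2\langle b,B(g)\rangle_\Sigma.\tag{12}$$
Let $\Phi(b)=\inf_gJ_b(g)$, over square-integrable $g$ in the class. This is an infimum of affine functions and is at least $-\|b\|_\Sigma^2$. So $\Phi$ is finite and concave.

*Reflection.* Suppose direction $j$ is symmetric and the class is closed under orthogonal maps. Let $g'$ be $g$ with $O_j$ applied to all features. Replacing $F$ by $F\circ O_j$ and each feature vector by its reflection preserves both the labels and the joint law. Hence $\mathcal L_0(g')=\mathcal L_0(g)$. Since $O_j$ commutes with $\Sigma$, we also get
$$B(g')=O_jB(g),\qquad J_{O_jb}(g')=J_b(g).\tag{13}$$
As $g\mapsto g'$ is a bijection, it maps $\delta$-minimizers at $b$ to $\delta$-minimizers at $O_jb$.

### C.2 Proof of Theorem 2

Lemma 2 allows us to use (12). Let $g$ correspond to $f$, and assume $\Delta=b'-b\ne0$. Put $a=\sqrt\kappa\,\|\Delta\|_\Sigma$, so that $a\ge\sqrt\delta$.

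Take $\pi$ from Lemma 3 for $g$, and let $\psi$ be $\pi\,\Delta^\top x$ normalized in $L^2$. The line $g+t\psi$ lies in the class. Since $\pi$ is independent of the query,
$$\mathbb E[\psi\,\Delta^\top x]=\|\Delta\|_\Sigma\,\frac{\mathbb E\pi}{(\mathbb E\pi^2)^{1/2}}\ge a.$$
Along this line, $J_b(g+t\psi)=J_b(g)+2t\ell+t^2$ for some $\ell$. Since $g$ is a $\delta$-minimizer, $\ell^2\le\delta$. For $t\ge0$, it follows that
$$\begin{aligned}\Phi(b')&\le J_b(g+t\psi)-2\langle\Delta,B(g)\rangle_\Sigma-2t\,\mathbb E[\psi\,\Delta^\top x]\\&\le\Phi(b)+\delta+2t\sqrt\delta+t^2-2\langle\Delta,B(f)\rangle_\Sigma-2ta.\end{aligned}$$
Choosing $t=a-\sqrt\delta$ gives
$$\Phi(b')\le\Phi(b)-2\langle\Delta,B(f)\rangle_\Sigma-a^2+2a\sqrt\delta.$$
Exchanging the two models gives
$$\Phi(b)\le\Phi(b')+2\langle\Delta,B(f')\rangle_\Sigma-a^2+2a\sqrt\delta.$$
The sum of these inequalities is (4).

For (5), the case $r_j=0$ is trivial. Otherwise apply (4) with $b'=O_jb$ and the reflected model from (13). Since $\|b-b'\|_\Sigma^2=4\lambda_jb_j^2$, we obtain
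$$4\lambda_jb_jB_j(f)\ge4\kappa\lambda_jb_j^2-4|b_j|\sqrt{\kappa\delta\lambda_j}.$$
Divide by $4\lambda_j|b_j|$. ∎

### C.3 Proof of Theorem 3

Write $b'=b+\ell u$ with $\|u\|=1$ and $\ell>0$. By (12), the minimal excess loss at $b+tu$ is
$$\mathcal R(t)=\Phi(b+tu)+\|b+tu\|_\Sigma^2-\tau^2.$$
This function is continuous.

*Step 1: a curvature bound.* Fix $t\in(0,\ell)$, and let $c=b+tu$. Take a member of the given minimizing sequence at $c$, with error $e$. The data depend on $c$ only through the regression vector $w_\star+c\sim\mathcal N(c,I)$. Moving its mean to $c\pm su$ multiplies the joint law by $\exp(\pm sG-s^2/2)$, where $G=u^\top w_\star\sim\mathcal N(0,1)$. Using the same predictor at both new means gives
$$\mathcal R(t+s)+\mathcal R(t-s)\le\mathbb E\big[e^2\cdot2\exp(-s^2/2)\cosh(sG)\big].$$
The Hermite expansion gives $2\exp(-s^2/2)\cosh(sG)=2+s^2(G^2-1)+O(s^4)$ in $L^2$.

Put $R_e=\mathbb Ee^2$ and $Q_e=(\mathbb Ee^4)^{1/2}$. Apply Jensen's inequality under the probability density $e^2/R_e$, and then Cauchy–Schwarz with $\mathbb E\exp(G^2/4)=\sqrt2$. This gives
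$$\mathbb E[e^2G^2]\le8R_e\log\frac{\mathbb E[e^2\exp(G^2/8)]}{R_e}\le8R_e\Big(1+\log\frac{Q_e}{R_e}\Big),$$
where the right side is read as $0$ if $R_e=0$. It increases in $Q_e$, and in $R_e$ on $(0,Q_e]$. Passing to the limit along the sequence, we obtain
$$\mathcal R(t+s)+\mathcal R(t-s)-2\mathcal R(t)\le2\theta s^2+O(Qs^4).$$

*Step 2: concavity.* For any $\theta'>\theta$, the function $\mathcal R(t)-\theta't^2$ has negative symmetric second differences at each interior point, for all small $s$. It therefore cannot fall below a chord: the difference from the chord would have an interior minimum, where the second differences are nonnegative. So it is concave on $[0,\ell]$. Letting $\theta'\downarrow\theta$ and dropping affine terms, we find that
$$\varphi(t)+(\|u\|_\Sigma^2-\theta)t^2\quad\text{is concave on }[0,\ell],\qquad\text{where }\varphi(t)=\Phi(b+tu).$$

*Step 3: slopes.* By (12),
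$$\varphi(t)\le\varphi(0)-2t\langle u,B(f)\rangle_\Sigma,\qquad\varphi(t)\le\varphi(\ell)-2(t-\ell)\langle u,B(f')\rangle_\Sigma.$$
These inequalities also pass to $L^2$ limits of minimizing sequences. Together with Step 2, they give
$$-2\langle u,B(f')\rangle_\Sigma\le\varphi'_-(\ell)\le\varphi'_+(0)-2\ell(\|u\|_\Sigma^2-\theta)\le-2\langle u,B(f)\rangle_\Sigma-2\ell(\|u\|_\Sigma^2-\theta).$$
Multiplying by $\ell/2$ proves the first claim. With $b'=O_jb$ and (13), that claim reads $4\lambda_jb_jB_j\ge4(\lambda_j-\theta)b_j^2$, which is (6).

*Step 4: the full linear class.* Lemma 2 gives both closure properties. The class contains the meta-weight $\Sigma^{-1}\frac1n\sum_ix^{(i)}y^{(i)}$. By the Gaussian fourth-moment formula, its excess loss at $c$ is
$$\frac{(d+1)(\operatorname{tr}\Sigma+\|c\|_\Sigma^2)+d\tau^2}{n}.$$
This is at most $R_n$ for $c\in[b,O_jb]$. Every error $e$ has degree at most $2\cdot3^L$ in Gaussian variables. By (9), we may take $R=R_n$ and $Q=9^{3^L}R_n$. Then $\theta=4R_n(1+3^L\log9)\le4\cdot3^{L+1}R_n$, which proves (7). ∎

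## D Proofs for Debiasing

### D.1 Proof of Proposition 2

Use the notation of Appendix B.2, with $h$ and $q$ still formed using the training value $b$. On test prompts with parameter $b'$, we have $\mathbb E\hat\Sigma=I$, $\mathbb Eh=b'-b$ and $\mathbb Eq=m+\|b'-b\|^2$. Hence
$$\mathbb E\hat w=A(b'-b)+A\mu+v\big(m+\|b'-b\|^2-\|\mu\|^2\big).$$
The expansions of $A,\mu,v$ give (8).

Now let $\Sigma=I$. Then $b=r$, $m=d+\tau^2$, and every $\gamma_j$ equals $\gamma=n/(n+1+m)$. Up to $O(\rho^3)$, we have $\mu=\alpha b$ and $v=\zeta b$, where $(\alpha,\zeta)^\top=N_j^{-1}a_j$. Every $\beta_j$ equals $\beta=\gamma\alpha+m\zeta$.

On an infinitely long unconfounded prompt with task $w$, the matrix $Z$ equals its conditional mean. The meta-weight is then
$$V(w)=\gamma w+\big[\gamma(\alpha-1)+\zeta(\|w\|^2+\tau^2)\big]b+O\big(\rho^2(1+\|w\|^2)\big).$$
The residual prompt is an unconfounded prompt with task $w-V(w)$. So DDbias returns $V(w_\star)+V(w_\star-V(w_\star))$. All quantities are polynomials in $Z$, whose moments are bounded uniformly in the prompt length, so their means converge as well. Up to $O(\rho^2)$, the two means are
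$$\mathbb EV(w_\star)=(\beta-\gamma)b,\qquad\mathbb EV(w_\star-V(w_\star))=\big[(1-\gamma)(\beta-\gamma)-\zeta d\gamma(2-\gamma)\big]b.$$
Thus $\beta_{\rm one}=\beta-\gamma$ and $\beta_{\rm DD}=(2-\gamma)(\beta-\gamma-\zeta d\gamma)$.

The equation $N_j(\alpha,\zeta)^\top=a_j$ can be written as
$$\begin{pmatrix}1+\frac{d+1}n&1+\frac2{nm}\\[2pt]1+\frac2{nm}&(1+\frac2n)(1+\frac{2d}{m^2})\end{pmatrix}\binom{\gamma\alpha}{m\zeta}=\binom11.$$
As $d\to\infty$, we get $\gamma\to0$, $\gamma\alpha\to0$ and $m\zeta\to n/(n+2)$. Both limits follow. ∎

### D.2 Proof of Proposition 3

Let $\bar f(x)=\mathbb E[f(C,x)\mid x]$ and $e=f-(w_\star+b)^\top x$. Then $\mathbb Ee^2=\mathcal L_b(f)-\tau^2$ and $\mathbb E[e\mid x]=\bar f(x)-b^\top x$. Therefore
$$f^{\rm cal}-w_\star^\top x=\big(e-\mathbb E[e\mid x]\big)-\frac1M\sum_{l=1}^M\big(f(C_l,x)-\bar f(x)\big).$$
Given $x$, the $M+1$ bracketed terms are independent and centred. So the bias is zero, and the second moment is at most $\mathbb Ee^2+\mathbb Ef^2/M$. ∎
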